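# On the stability of Goemans's theorem for $\ell_2^2$ metrics

Claude

*Autonomous unpublished manuscript*

**Abstract**

The squared distances among points of $\mathbb R^d$ form a metric, called an $\ell_2^2$ metric, exactly when the points span no obtuse angle. Goemans proved that such a metric embeds into $\ell_2$ with distortion $\sqrt d$. Magen and Moharrami showed that the dimension of an $\ell_2^2$ metric cannot be reduced in general. Random projections do reduce it if slightly obtuse angles are tolerated, but then Goemans's proof breaks down.

We determine, up to a factor of order $(\log d)^{1/3}$, how much obtuseness the theorem itself tolerates. Suppose that all angles have cosine at least $-\varepsilon$, where $\varepsilon\le c/\sqrt d$ for a small constant $c$. We show that the worst distortion needed to turn the squared distances into a metric is $\exp(\Theta(\varepsilon^3d^2))$, up to a constant factor. The bound $O(\sqrt d)$ persists for $\varepsilon=O(d^{-2/3})$, and no polynomial bound holds once $\varepsilon\gg d^{-2/3}(\log d)^{1/3}$. If the squared distances are also assumed to be within a constant factor of a metric, the threshold is $\Theta(d^{-1/2})$. The same methods show that representing $n$ equally spaced points on a line by such a set, with constant distortion, takes dimension $\Theta(\sqrt{\log n}/\varepsilon)$ when $1/\log n\le\varepsilon\le1/\sqrt{\log n}$.

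## 1 Introduction

Semidefinite relaxations of cut problems return vectors whose squared distances satisfy the triangle inequality. Rounding such a solution amounts to embedding these distances into $\ell_1$ or $\ell_2$. For $n$ points this can be done with distortion $O(\sqrt{\log n})$, as shown on average by Arora, Rao and Vazirani [3] and in the worst case by Chang, Naor and Ren [6].

We first fix some terms. For a finite set $X\subset\mathbb R^d$ write $\mu(x,y)=\|x-y\|^2$. A map has *distortion* at most $D$ if, after scaling, it expands no distance and shrinks none by more than a factor $D$. It has *average distortion* at most $D$ if, after scaling, it expands no distance and shrinks the sum of all distances by at most $D$.

Let $E(X)$ be the least distortion of an embedding of $(X,\mu)$ into $\ell_2$. Let $\Delta(X)\le E(X)$ be the least distortion of an embedding into any metric space. The largest metric below $\mu$ is its shortest-path metric, so $\Delta(X)$ is the maximum of $\mu(x_0,x_N)/\sum_i\mu(x_{i-1},x_i)$ over chains in $X$.

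When the dimension is small, a short geometric argument gives a good embedding. It was published in [19] for symmetric sets and in [8] in general.

**Theorem 1 (Goemans)** *If $X\subset\mathbb R^d$ spans no obtuse angle, then $E(X)\le\sqrt d$.*

The cube $\{0,1\}^d$ attains this bound [9]. One would like to reduce the dimension before applying it, but Magen and Moharrami [19] proved that some $n$-point $\ell_2^2$ metrics need dimension $n-1$ at any prescribed distortion. Their obstacle disappears if right angles may open slightly.

**Definition 1** *A finite set $X\subset\mathbb R^d$ is $\varepsilon$-nonobtuse if $(x-y)\cdot(z-y)\ge-\varepsilon\|x-y\|\|z-y\|$ for all $x,y,z\in X$. The suprema of $E(X)$ and $\Delta(X)$ over such sets are denoted $E(d,\varepsilon)$ and $\Delta(d,\varepsilon)$.*

A random projection takes an $n$-point set with no obtuse angle to an $\varepsilon$-nonobtuse set in dimension $O(\varepsilon^{-2}\log n)$, with distortion $1+\varepsilon$ [12, 18]. However, Remark 1 of [19] points out that the proof of Theorem 1 fails for every $\varepsilon>0$. This leaves open what happens to its conclusion.

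Deshpande, Harsha and Venkat [8] report an unpublished extension of Theorem 1 to approximate triangle inequalities, due to Trevisan and based on [3], but do not give its exact form. Lee and Moharrami [16] showed that a metric close to squared Euclidean distances can be far from every $\ell_2^2$ metric. Slightly obtuse sets have otherwise been studied mainly for their cardinality [13, 17].

Our main result is that the stability of Theorem 1 is governed by the quantity $\varepsilon^3d^2$. Throughout, $c$ and $C$ are positive absolute constants that may change from one occurrence to the next, $d\ge2$, and logarithms are natural.

**Theorem 2** *For $0<\varepsilon\le c/\sqrt d$,*
$$c\,\exp(c\,\varepsilon^3d^2)\ \le\ \Delta(d,\varepsilon)\ \le\ \exp\big(\sqrt\varepsilon+C\varepsilon^{3/2}d+C\varepsilon^3d^2\big),$$
*and $E(d,\varepsilon)\le Cd\,\Delta(d,\varepsilon)$. In this range, $E(d,\varepsilon)=O(\sqrt d)$ whenever $\varepsilon=O(d^{-2/3})$.*

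*For $1/\sqrt d\le\varepsilon\le1$ we have $\Delta(d,\varepsilon)\ge c\exp\big(c\,\varepsilon d\,e^{c\varepsilon^2d}\big)$. Both lower bounds hold for average distortion as well.*

Thus $\Delta(d,\varepsilon)$ tends to $1$ if $\varepsilon d^{2/3}\to0$, and to infinity if $\varepsilon d^{2/3}\to\infty$. Moreover, $E(d,\varepsilon)$ is polynomial in $d$ if and only if $\varepsilon=O(d^{-2/3}(\log d)^{1/3})$. Every $\varepsilon$-nonobtuse set satisfies
$$\mu(x,z)\le(1+\varepsilon)\big(\mu(x,y)+\mu(y,z)\big),\tag{1}$$
so this approximate triangle inequality, with $\varepsilon$ fixed, is not enough for an extension of Theorem 1.

A set obtained by randomly projecting an $\ell_2^2$ metric is in addition close to a metric. This assumption moves the threshold to $d^{-1/2}$, which is still below the value $\sqrt{\log n/d}$ that random projections guarantee.

**Theorem 3** *If $X\subset\mathbb R^d$ is $\varepsilon$-nonobtuse, $\varepsilon\le c/\sqrt d$ and $\Delta(X)\le A$, then $E(X)\le C_A\sqrt d$, where $C_A$ depends only on $A$.*

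*For $1/\sqrt d\le\varepsilon\le1$ there is an $\varepsilon$-nonobtuse set $X\subset\mathbb R^d$ whose squared distances embed into $\ell_1$ with distortion $1+\varepsilon$, while $E(X)\ge c\sqrt d\,e^{c\varepsilon^2d}$.*

Finally, Magen and Moharrami proposed the equally spaced line as a candidate against dimension reduction on average. For a range of $\varepsilon$, its dimension turns out to be the square root of the random projection bound.

**Theorem 4** *Fix $D\ge2$, let $n$ be large, and let $1/\log n\le\varepsilon\le1/\sqrt{\log n}$. The least $d$ for which the line metric on $\{0,\dots,n\}$ embeds with distortion $D$ into the squared distances of an $\varepsilon$-nonobtuse subset of $\mathbb R^d$ is $\Theta(\sqrt{\log n}/\varepsilon)$. The upper bound holds with distortion $1+\varepsilon$, and the lower bound holds for average distortion $D$. For $\varepsilon=0$, average distortion $D$ requires $d=\Omega(\log^2n)$. The implied constants may depend on $D$.*

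Section 2 gives the examples, and Section 3 the upper bounds in Theorems 2 and 3. Theorem 4 is proved in Appendix A.

## 2 The construction

Consider a curve whose squared distances are $|x-y|^{1+\theta}$, with $\theta$ of order $\varepsilon$. Halving the steps of a chain along it divides the sum of their squared lengths by $2^\theta$. So $T$ scales force distortion $2^{\theta T}$, and the task is to fit many scales into $\mathbb R^d$.

A random projection fits about $\varepsilon^2d$ scales, which gives nothing when $\varepsilon\le1/\sqrt d$. We will fit about $\varepsilon^2d^2$. As in embeddings of snowflaked metrics [4, 20], we add up local bumps and reuse directions. Here all scales share the whole space, and the directions are chosen one at a time. Each is made orthogonal to the earlier ones with a precision that depends on how near their bumps are.

We treat two graphs together. Let $G_0$ be a single edge $st$ of length $1$. To obtain $G_{j+1}$, replace each edge $pq$ of $G_j$ by one or two paths $p,m,q$ with edges of length $2^{-j-1}$. Call the new vertex $m$ a *midpoint of level $j$*, and put $\ell_m=2^{-j}$. Let $V$ be the vertex set of $G_T$ and $\rho$ its shortest-path metric.

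In the *path*, every edge receives one midpoint. The *Laakso graph*, a variant of the graphs in [14, 15], differs in one respect. Each edge of $G_{3k}$ has been cut into four edges in $G_{3k+2}$, and the second of these receives two midpoints.

For $Q\ge1$, the number of midpoints of level $j$ in a ball of radius $Q2^{-j}$ is at most
$$3Q\ \text{ in the path},\qquad CQ^2\ \text{ in the Laakso graph}.\tag{2}$$
For the second bound, take the largest $i\le j$ with $2^{-i}\ge Q2^{-j}$, or $i=0$ if there is none. Degrees are at most $3$, so the ball meets the descendants of boundedly many edges of $G_i$. Each of these edges gives rise to at most $4^{j+1-i}\le16Q^2$ edges of $G_{j+1}$.

We start from the usual random cut of a series-parallel graph (compare [11]). Set $\xi(s)=0$ and $\xi(t)=1$. For a midpoint $m$ of $pq$, take an independent random sign $\sigma_m$ and set
$$\xi(m)=\tfrac12\big(\xi(p)+\xi(q)\big)+\tfrac12\sqrt{\ell_m}\,e_m,\qquad e_m=\sigma_m\frac{\xi(q)-\xi(p)}{\sqrt{\ell_m}}.$$
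In other words, $m$ copies the value of a random endpoint. Let $\mu_0(x,y)=\Pr[\xi(x)\ne\xi(y)]$, which is an $\ell_1$ metric.

**Lemma 1** *The variables $e_m$, together with the constant $1$, are orthonormal. Moreover $\rho/2\le\mu_0\le\rho$, and $\mu_0=\rho$ in the path.*

**Proof:** By induction, an edge of length $\ell$ is cut with probability $\ell$. This gives $\mathbb Ee_m^2=1$ and $\mu_0\le\rho$. Orthogonality follows by averaging over the sign of highest level.

Since $\mathbb E\xi(x)=\rho(s,x)$, we have $\mu_0(x,y)\ge\rho(x,y)$ when $x$ and $y$ lie on a common shortest path from $s$ to $t$. Otherwise they descend from the two different paths that replaced some edge $pq$ of length $\ell$. Let their distances from $p$ be $a\ell$ and $b\ell$. Given that $pq$ is cut, $\xi(x)$ and $\xi(y)$ differ from $\xi(p)$ independently, with probabilities $a$ and $b$. Hence
$$\mu_0(x,y)=\ell(a+b-2ab)\ge\tfrac\ell2(a+b)(2-a-b)\ge\tfrac\ell2\min\{a+b,\,2-a-b\}\ge\tfrac12\rho(x,y).\qquad\square$$

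The next lemma supplies one direction. It uses Šidák's inequality [21]: the standard Gaussian measure of an intersection of origin-symmetric slabs is at least the product of their measures. This way of finding a long vector in many slabs goes back to Gluskin [10]. For $\delta>0$ put
$$K=\max\Big\{1,\frac1{\delta^2d}\Big\},\qquad \tau=d\,\min\{1,\delta^2d\}\,e^{\delta^2d/2},\qquad w(u)=\min\{u,u^{1/8}\}.$$

**Lemma 2** *Let $T\le c\tau$, and consider $T$ finite lists of unit vectors in $\mathbb R^{d-1}$. There is a unit vector in $\mathbb R^{d-1}$ whose inner product with the $i$-th vector of each list has absolute value at most $3\delta\sqrt K\,w(i/K)$, for every $i$.*

**Proof:** Let $\kappa=\delta\sqrt{Kd}=\max\{1,\delta\sqrt d\}$, and let $\gamma$ be a standard normal variable. We claim that
$$\sum_{i\ge1}-\log\Pr\big[|\gamma|\le\kappa w(i/K)\big]\le CKe^{-\kappa^2/2}.$$
If $\kappa=1$, the terms decrease, so the sum is at most $K\int_0^\infty-\log\Pr[|\gamma|\le w(u)]\,du$. This integral is finite. Otherwise $K=1$, and the sum is at most $\sum_i2e^{-\kappa^2i^{1/4}/2}\le Ce^{-\kappa^2/2}$.

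Let $g$ be a standard Gaussian vector in $\mathbb R^{d-1}$, and let $u_{j,i}$ be the $i$-th vector of list $j$. By Šidák's inequality, all the conditions $|g\cdot u_{j,i}|\le\kappa w(i/K)$ hold with probability at least $\exp(-CTKe^{-\kappa^2/2})$. Since $\tau Ke^{-\kappa^2/2}\le d$, this exceeds $e^{-(d-1)/4}$ when $c$ is small.

The Chernoff bound gives $\Pr[\|g\|\le\sqrt{d-1}/2]\le e^{-(d-1)/4}$. So some $g$ satisfies all the conditions and has norm greater than $\sqrt{d-1}/2\ge\sqrt d/3$. Take $g/\|g\|$. $\square$

We now replace the variables $e_m$ by such directions.

**Lemma 3** *There is an absolute constant $c_0\in(0,1/2]$ with the following property. Let $0<\varepsilon\le1$, $\delta=c_0\varepsilon$, $0\le\theta\le\delta$ and $T\le c_0\tau$. Suppose that $G_T$ is the path, or that it is the Laakso graph and $\delta^2d\ge1$. Then there is a map $\varphi:V\to\mathbb R^d$ with $\varepsilon$-nonobtuse image such that, for $x\ne y$,*
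$$1-\frac\varepsilon4\le\frac{\|\varphi(x)-\varphi(y)\|^2}{\rho(x,y)^\theta\,\mu_0(x,y)}\le1+\frac\varepsilon4.$$

**Proof:** Add an index $*$ with $e_*=1$ and $\ell_*=1$. Unfolding the recursion gives $\xi(x)=\sum_ma_m(x)e_m$, where
$$a_*(x)=\rho(s,x),\qquad a_m(x)=\tfrac12\sqrt{\ell_m}\,\max\{0,\,1-2\rho(x,m)/\ell_m\}.$$
We define
$$\varphi(x)=\sum_m\ell_m^{\theta/2}a_m(x)\,v_m.$$
Here $v_*$ is the last coordinate vector, and the other $v_m$ are unit vectors orthogonal to it, chosen as follows.

Process the midpoints in order of level. When $m$ is reached, form one list for each level, consisting of the vectors already chosen at that level, ordered by the distance of their midpoints from $m$. Let $v_m$ be given by Lemma 2.

Put $W(u)=\min\{u,u^{1/4}\}$. For distinct midpoints $m,m'$, the counts (2) give
$$|v_m\cdot v_{m'}|\le C\delta\sqrt K\,W(Q/K),\qquad Q=\max\Big\{1,\frac{\rho(m,m')}{\max\{\ell_m,\ell_{m'}\}}\Big\}.\tag{3}$$
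Indeed, in the path $w(3Q/K)\le3W(Q/K)$. In the Laakso graph $K=1$ and $w(CQ^2)\le CW(Q)$.

Fix $x,z\ne y$, allowing $x=z$. Let $r=\rho(x,y)$ and $r'=\rho(z,y)$, and assume $r\le r'$. Write
$$b_m=a_m(x)-a_m(y),\quad b'_m=a_m(z)-a_m(y),\quad u_m=\frac{\ell_m}r,\quad u'_m=\frac{\ell_m}{r'},\quad H=\frac{1+\theta}2.$$
A midpoint with $b_m\ne0$ is at distance less than $\ell_m/2$ from $x$ or $y$, and there are at most two such midpoints per level. For every index, including $*$,
$$|b_m|\le\sqrt r\,\min\{u_m,1/u_m\}^{1/2}.\tag{4}$$
The same statements hold for $b'_m$. Finally, since $\xi$ takes only the values $0$ and $1$,
$$B:=\sum_mb_mb'_m=\mathbb E\big[(\xi(x)-\xi(y))(\xi(z)-\xi(y))\big]\ge0.$$
We will show that
$$\big|(\varphi(x)-\varphi(y))\cdot(\varphi(z)-\varphi(y))-(rr')^{\theta/2}B\big|\le C\delta\,(rr')^H.\tag{5}$$

*Diagonal terms.* Let $L_m=|\log u_m|+|\log u'_m|$. By (4) and $\theta\le1/2$,
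$$\big|\ell_m^\theta-(rr')^{\theta/2}\big|\,|b_mb'_m|\le(rr')^H\big|(u_mu'_m)^{\theta/2}-1\big|e^{-L_m/2}\le(rr')^H\,\theta L_me^{-L_m/4}.$$
This is at most $C\theta(rr')^He^{-|\log u_m|/8}$. Summing over the levels gives $C\theta(rr')^H$.

*Off-diagonal terms.* Those involving $*$ vanish. Let $\omega(u)=\min\{u^{1/2},u^{-1/4}\}$. By (4), $\ell_m^{\theta/2}|b_m|\le r^H\omega(u_m)$, and likewise for $b'$. If $b_mb'_{m'}\ne0$, then $\rho(m,m')\le\max\{\ell_m,\ell_{m'}\}+2r'$, so $Q\le1+2/u'_{m'}$ in (3). The off-diagonal terms therefore total at most
$$C\delta(rr')^H\Big(\sum_{b_m\ne0}\omega(u_m)\Big)\Big(\sum_{b'_{m'}\ne0}\omega(u'_{m'})\sqrt K\,W\Big(\frac{1+2/u'_{m'}}K\Big)\Big).$$
The first sum is bounded by a constant. In the second, write $u=u'_{m'}$. A term with $u\ge1$ is at most $3u^{-1/4}$. A term with $u<1$ is at most
$$3\sqrt{uK}\,W\big(1/(uK)\big)=3\min\{(uK)^{-1/2},(uK)^{1/4}\}.$$
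As $u$ ranges over a geometric progression, the second sum is bounded independently of $K$. This proves (5).

Choose $c_0$ so that Lemma 2 applies and the right side of (5) is at most $\frac\varepsilon8(rr')^H$. For $x=z$ we have $B=\mu_0(x,y)\ge r/2$. This gives the stated estimate on distances, and in particular $\|\varphi(x)-\varphi(y)\|^2\ge\frac38r^{2H}$. For general $x,z$, (5) and $B\ge0$ now show that the cosine of the angle at $\varphi(y)$ is at least $-\varepsilon/3$. $\square$

**The lower bounds in Theorem 2.** Take the path with $\theta=\delta$ and $T=\lfloor c_0\tau\rfloor$, and let $X=\varphi(V)$. Each of the $2^T$ steps has squared length at most $\frac542^{-T(1+\theta)}$. So every metric below $\mu$ has diameter at most $\frac542^{-\theta T}$.

On the other hand, $\mu\ge\frac34\rho^2$, so the average of $\mu$ is at least a constant. The distortion and the average distortion are therefore at least $c\,2^{c_0\delta\tau}$. For $\varepsilon^2d\le1$ we have $\delta\tau\ge c\varepsilon^3d^2$, and for $\varepsilon^2d\ge1$ we have $\delta\tau\ge c\,\varepsilon d\,e^{c\varepsilon^2d}$.

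**The example in Theorem 3.** If $\delta^2d<1$, then $\varepsilon^2d$ is bounded and the cube will do. Otherwise take the Laakso graph with $\theta=0$ and $T=3k$, where $k=\lfloor c_0\tau/3\rfloor$. The squared distances of $X=\varphi(V)$ are within distortion $1+\varepsilon$ of $\mu_0$, and within distortion $4$ of $\rho$.

It remains to apply the argument of [14, 15]. Let $f:(V,\rho)\to\ell_2$ be noncontracting, and let $S_i$ be the largest factor by which it stretches an edge of $G_{3i}$. An edge of $G_{3i}$ of length $\ell$ gives rise to a quadrilateral $p,m,q,m'$ with sides $\ell/8$ and $\rho(m,m')=\ell/4$. In $\ell_2$ the squared diagonals of a quadrilateral sum to at most the sum of its squared sides, so
$$\|f(p)-f(q)\|^2\le(S_{i+1}^2-1)(\ell/4)^2.$$
Hence
$$S_i\le\tfrac34S_{i+1}+\tfrac14\sqrt{S_{i+1}^2-1}\le\sqrt{S_{i+1}^2-\tfrac14}.$$
Thus $S_k^2\ge1+k/4$, and $E(X)\ge c\sqrt\tau=c\sqrt d\,e^{\delta^2d/4}$.

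## 3 The upper bound

We show that any chain that badly violates the triangle inequality resembles the curve above at many nested scales. Each scale supplies many nearly orthogonal vectors, and the dimension limits their number.

Different scales are compared through the slab observation behind the lower bound of [19], now with an error term.

**Lemma 4** *Let $x\ne y$ and $z,z'$ belong to an $\varepsilon$-nonobtuse set of diameter at most $R$, and let $u=(x-y)/\|x-y\|$. Then $|u\cdot(z-z')|\le\|x-y\|+2\varepsilon R$.*

**Proof:** The angles at $y$ and at $x$ give $-\varepsilon R\le u\cdot(z-y)\le\|x-y\|+\varepsilon R$. The same holds for $z'$. $\square$

The exponent $1-\varepsilon$ in the next statement will be used in Appendix A.

**Proposition 1** *Let $0<\varepsilon\le c/\sqrt d$, and let $x_0,\dots,x_N$ belong to an $\varepsilon$-nonobtuse subset of $\mathbb R^d$. Suppose that $t_0<\dots<t_N$ satisfy $\mu(x_{i-1},x_i)\le(t_i-t_{i-1})^{1-\varepsilon}$ for all $i$. Then*
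$$\mu(x_0,x_N)\le\exp\big(\sqrt\varepsilon+C\varepsilon^{3/2}d+C\varepsilon^3d^2\big)\,(t_N-t_0)^{1-\varepsilon}.$$

By the choice of $c$ we may assume $\varepsilon\le1/3600$. An *interval* is a set $J=[t_i,t_j]$ with $i<j$, and it is a *step* if $j=i+1$. Write
$$w_J=x_j-x_i,\qquad\lambda(J)=\|w_J\|^2/|J|^{1-\varepsilon}.$$
Steps have $\lambda\le1$. Call $I$ a *record* if $\lambda(I)\ge1+\sqrt\varepsilon$ and $\lambda(J)\le\lambda(I)$ for all intervals $J\subseteq I$.

Passing to records is a form of metric differentiation, a method applied to $\ell_2^2$ metrics in [16]. Inside a record, squared distances are almost proportional to lengths.

**Lemma 5** *Let $I$ be a record and $R=\|w_I\|$. The points $x_i$ with $t_i\in I$ have diameter $R$, and the following hold.*

*(a) If $J\subseteq I$ has relative length $u=|J|/|I|$, then $u-4\varepsilon\le\|w_J\|^2/R^2\le u+\varepsilon$.*

*(b) Every step in $I$ has relative length at most $10\sqrt\varepsilon$.*

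*(c) If $J,J'\subseteq I$ have disjoint interiors, then $|w_J\cdot w_{J'}|\le8\varepsilon R^2$.*

**Proof:** By the definition of a record, $\|w_J\|^2/R^2\le u^{1-\varepsilon}\le\min\{1,u+\varepsilon\}$. This gives the diameter and the upper bound in (a). Split $I$ into $J$ and the two remaining parts, which may be trivial. Applying (1) twice gives
$$(1+\varepsilon)^{-2}\le\|w_J\|^2/R^2+(1-u)+2\varepsilon,$$
and the lower bound follows.

For a step, $\|w_J\|^2/R^2\le(u+\varepsilon)/(1+\sqrt\varepsilon)$. With (a), this yields $u\sqrt\varepsilon/(1+\sqrt\varepsilon)\le5\varepsilon$, which proves (b).

For (c), let $J=[t_i,t_j]$ and $J'=[t_k,t_l]$ with $j\le k$. Then
$$2\,w_J\cdot w_{J'}=\mu(x_i,x_l)+\mu(x_j,x_k)-\mu(x_i,x_k)-\mu(x_j,x_l).$$
Apply (a) to each term. The relative lengths cancel, and each error is at most $4\varepsilon R^2$. $\square$

**Proof of Proposition 1:** We may assume $\lambda([t_0,t_N])\ge1+\sqrt\varepsilon$. Let $I_1$ maximize $\lambda$ over all intervals, so that it is a record.

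Given a record $I_a$, use (b) to split it into intervals $I'_a$ and $I''_a$ of relative lengths between $1/3$ and $2/3$. If $u$ is the relative length of $I'_a$, then by (a)
$$\frac{\lambda(I'_a)}{\lambda(I_a)}\ge\frac{u-4\varepsilon}{u+\varepsilon}\ge1-15\varepsilon\ge e^{-20\varepsilon}.$$
Stop if $\lambda(I'_a)<1+\sqrt\varepsilon$. Otherwise let $I_{a+1}$ maximize $\lambda$ over the subintervals of $I'_a$. This produces records $I_1\supset\dots\supset I_T$ with
$$\log\lambda([t_0,t_N])\le\sqrt\varepsilon+20\varepsilon T.\tag{6}$$
By (a), the numbers $R_a=\|w_{I_a}\|$ satisfy $R_{a+1}^2\le\frac34R_a^2$.

We claim that
$$TK\le Cd\quad\text{for every positive integer }K\le\min\Big\{\frac1{60\sqrt\varepsilon},\frac1{\varepsilon\sqrt T}\Big\}.\tag{7}$$
By (b), the steps of $I_a$ have relative length at most $1/(6K)$. We can therefore cut from $I''_a$ a run of $K$ consecutive intervals whose lengths relative to $I_a$ lie between $1/(6K)$ and $1/(3K)$. Call them the *pieces* of $I_a$. By (a), each piece $J$ satisfies
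$$\frac{R_a^2}{9K}\le\|w_J\|^2\le\frac{R_a^2}K.$$
All $TK$ pieces have disjoint interiors. Let $M$ be the Gram matrix of the unit vectors $w_J/\|w_J\|$.

Let $J\ne J'$ be pieces of $I_a$ and $I_b$, where $a\le b$, and put $q=R_b/R_a$. Applying Lemma 5(c) and Lemma 4 inside $I_a$ gives, respectively,
$$|M_{JJ'}|\le72\,\varepsilon K/q\qquad\text{and}\qquad|M_{JJ'}|\le3q+6\varepsilon\sqrt K.$$
The first bound is useful for nearby scales and the second for distant ones. Together they give
$$M_{JJ'}^2\le C\min\{\varepsilon^2K^2/q^2,\ q^2\}+C\varepsilon^2K.$$

Fix $a$. Each increase of $b$ multiplies $q^2$ by at most $3/4$. Splitting the sum at $q^2=\varepsilon K$, we see that the minima add up to at most $8\varepsilon K$. Hence
$$\sum_{J,J'}M_{JJ'}^2\le TK+CTK^2(\varepsilon K+T\varepsilon^2K)=TK\big(1+C\varepsilon K^2+C\varepsilon^2TK^2\big)\le CTK.$$
Since $M$ has rank at most $d$, we have $(\operatorname{tr}M)^2\le d\operatorname{tr}M^2$, as in [1]. This reads $(TK)^2\le CdTK$ and proves (7).

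The claim applies equally to any initial segment of the records. If $T\ge\lfloor\varepsilon^{-2}\rfloor$, taking that many records and $K=1$ gives $\varepsilon^{-2}\le Cd$. This is false when the constant in $\varepsilon\le c/\sqrt d$ is small.

So the minimum in (7) is at least $1$, and we let $K$ be its integer part. Then $\min\{T/\sqrt\varepsilon,\ \sqrt T/\varepsilon\}\le Cd$, and hence $T\le C(\sqrt\varepsilon\,d+\varepsilon^2d^2)$. Substituting in (6) finishes the proof. $\square$

To bound $\Delta(X)$, take a chain of distinct points and choose the $t_i$ so that $(t_i-t_{i-1})^{1-\varepsilon}=\mu(x_{i-1},x_i)$. Then $(t_N-t_0)^{1-\varepsilon}\le\sum_i\mu(x_{i-1},x_i)$, and Proposition 1 gives the upper bound on $\Delta(d,\varepsilon)$ in Theorem 2.

For embeddings into $\ell_2$ we need an auxiliary estimate, proved in Appendix B. At $\varepsilon=0$ it follows from the bound $2^d$ of Danzer and Grünbaum [7].

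**Lemma 6** *If $X\subset\mathbb R^d$ is $\varepsilon$-nonobtuse and $\varepsilon\le c/\sqrt d$, then $\log|X|\le Cd$.*

Suppose that $\Delta(X)\le A$, and let $\nu$ be a metric with $\mu/A\le\nu\le\mu$. Bourgain [5] proved that every $n$-point metric embeds into $\ell_2$ with distortion $O(\log n)$. With Lemma 6, this gives $E(X)\le CAd$.

For the sharper bound we use the following theorem of Chang, Naor and Ren [6]. Let $0<\alpha,\beta<1$, and suppose that an $n$-point metric $\nu$ admits an injection $\psi$ into Hilbert space such that
$$\nu(x,y)\le\alpha\,\nu(x,z)\ \Longrightarrow\ \|\psi(x)-\psi(y)\|\le(1-\beta)\|\psi(x)-\psi(z)\|.$$
Then $\nu$ embeds into $\ell_2$ with distortion at most $C_{\alpha,\beta}\sqrt{\log n}$.

In our case the inclusion $X\subset\mathbb R^d$ satisfies the hypothesis with $\alpha=1/(4A)$ and $\beta=1/2$. Hence $E(X)\le C_A\sqrt d$, which completes Theorem 3. When $\varepsilon=O(d^{-2/3})$ we have shown that $A$ may be taken to be a constant, and this completes Theorem 2.

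## 4 Discussion

The exponent $2/3$ comes from a balance that appears in both proofs. Spending $K$ dimensions on each scale leaves room for $d/K$ scales, and keeps different scales orthogonal to within $1/\sqrt{Kd}$. Equating this error with $\varepsilon$ gives $\varepsilon^2d^2$ scales, each of which contributes a factor $1+\Theta(\varepsilon)$.

Several questions remain. We do not know where, between $d^{-2/3}$ and a constant times $d^{-2/3}(\log d)^{1/3}$, the quantity $E(d,\varepsilon)$ ceases to be $O(\sqrt d)$. We give no upper bound to match the doubly exponential lower bound for $\varepsilon\ge1/\sqrt d$. For the equally spaced line, Theorem 4 shows that $O(\log n)$ dimensions do not suffice for an $\ell_2^2$ embedding of constant average distortion, but it does not determine the dimension when $\varepsilon$ is much smaller than $1/\log n$.

Finally, our $O(\sqrt d)$ bound passes through [6], while Goemans's embedding is an explicit linear map. It would be interesting to have an equally elementary embedding for $\varepsilon\le d^{-2/3}$.

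## Appendix

## A The equally spaced line

Here we prove Theorem 4. For the upper bound, apply Lemma 3 to the path with $\theta=0$, $T=\lceil\log_2n\rceil$ and $d=\lceil C\sqrt{\log n}/\varepsilon\rceil$. Since $\varepsilon\le1/\sqrt{\log n}$, both $d$ and $\delta^2d^2$ are at least $T/c_0$ when $C$ is large. So $T\le c_0\tau$, and the distortion is at most $(1+\varepsilon/4)/(1-\varepsilon/4)\le1+\varepsilon$.

For the lower bound, let $x_0,\dots,x_n$ be an embedding with average distortion $D$, scaled so that $\mu_{ij}:=\mu(x_i,x_j)\le|i-j|$. Some pair has $\mu_{ij}\ge n/(3D)$. Put $\eta=\max\{\varepsilon,A/\log n\}$, where $A$ is a large constant depending on $D$. The image is $\eta$-nonobtuse, and $\eta\le1/\sqrt{\log n}$ for large $n$.

If $\eta>c/\sqrt d$, then $d\ge c/\eta^2\ge c\sqrt{\log n}/\eta$. Otherwise apply Proposition 1 to the chain between this pair, with $\eta$ in place of $\varepsilon$ and $t_k=k$. It gives
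$$\eta\log n-\log(3D)\le C(1+\eta^3d^2).$$
For $A\ge2(C+\log(3D))$ this implies $\eta\log n\le C\eta^3d^2$, so again $d\ge c\sqrt{\log n}/\eta$. Since $\varepsilon\ge1/\log n$, we have $\eta\le A\varepsilon$, as required.

For $\varepsilon=0$ we use the Hilbert matrix argument familiar from lower bounds on the approximate rank of triangular matrices (see [2]). Restrict to the chain between the same pair and renumber it $0,\dots,N$, so that $L:=\mu_{0N}\ge n/(3D)$. Consider the matrix
$$F_{ij}=\mu_{ij}-\mu_{i-1,j},\qquad1\le i\le N,\quad0\le j\le N.$$
Its entries lie in $[-1,1]$ by the triangle inequality. Each row is an affine function of $x_j$, so its rank is at most $d+1$. Its trace norm is therefore at most $(N+1)\sqrt{d+1}$.

By Hilbert's inequality, the matrix with entries $1/(i-j-\frac12)$ has operator norm at most $\pi$. Summing by parts in $i$, we obtain
$$\pi(N+1)\sqrt{d+1}\ \ge\ \sum_{i,j}\frac{F_{ij}}{i-j-\frac12}\ \ge\ \sum_{i\ne j}\frac{\mu_{ij}}{(i-j)^2}.$$
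For $1\le k\le L/4$, the triangle inequality along each residue class modulo $k$ gives $\sum_j\mu_{j,j+k}\ge k(L-2k)\ge kL/2$. So the right side is at least $L\log(L/4)$. As $N\le n$, this gives $d=\Omega(\log^2n)$. $\square$

## B The number of points

Here we prove Lemma 6. We may assume $\varepsilon>0$.

We first recall a standard inequality for the Gaussian channel. If $S$ and $S'$ are independent copies of a finitely supported random vector with covariance $\Sigma$, then
$$\mathbb E\,e^{-\|S-S'\|^2/8}\ge\det(I+\Sigma)^{-1/2}.\tag{8}$$
To see this, let $p_x$ be the density of $N(x,I)$, let $q$ be the density of $N(\mathbb ES,I+\Sigma)$, and let $Y$ have density $p_S$ given $S$. The left side equals $\int(\mathbb E\sqrt{p_S})^2$. By Cauchy–Schwarz and Jensen, it is at least
$$\Big(\mathbb E\int\sqrt{p_S\,q}\Big)^2\ge\exp\Big(\mathbb E\log\frac{q(Y)}{p_S(Y)}\Big)=\det(I+\Sigma)^{-1/2}.$$

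Put $X_0=X$ and $r_a=2^{-a}\operatorname{diam}X$. Given $X_a$ of diameter at most $r_a$, choose a maximal $r_a/4$-separated subset $N_a\subseteq X_a$. Let $X_{a+1}$ be the largest intersection of $X_a$ with a ball of radius $r_a/4$ centred in $N_a$. Continue until one point remains. With $h_a=\log|N_a|$, we have $\log|X|\le\sum_ah_a$.

Keep only the residue class of indices modulo $6$ that carries the largest part of this sum, and renumber it consecutively. By Lemma 4, nonzero vectors $z\in N_a-N_a$ and $z'\in N_b-N_b$ with $a<b$ satisfy
$$|z\cdot z'|\le\big(4\cdot64^{-(b-a)}+8\varepsilon\big)\|z\|\|z'\|.\tag{9}$$
Group the indices into consecutive blocks of length $\lceil\log_{64}(1/\varepsilon)\rceil$. Keep the odd blocks or the even blocks, whichever carry more of the sum. Write $h_B=\sum_{a\in B}h_a$, and let $h$ be the sum of $h_B$ over the kept blocks. Then $h\ge\frac1{12}\log|X|$.

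Between different kept blocks, the factor in (9) is at most $12\varepsilon$. Within one block, the factors involving a given index sum to at most $1/2$, since $\varepsilon$ is small.

Let $\zeta_a$ be independent and uniform in $N_a$, and put $S_B=\sum_{a\in B}16\sqrt{h_a}\,\zeta_a/r_a$. For an independent copy, diagonal dominance and the separation of $N_a$ give
$$\|S_B-S'_B\|^2\ge\frac12\sum_{a\in B}\frac{256\,h_a\|\zeta_a-\zeta'_a\|^2}{r_a^2}\ge8\sum_{a\in B:\ \zeta_a\ne\zeta'_a}h_a.$$
Since $(2k-1)/k^2\le k^{-1/3}$ for positive integers $k$, it follows that
$$\mathbb E\,e^{-\|S_B-S'_B\|^2/8}\le\prod_{a\in B}\frac{2|N_a|-1}{|N_a|^2}\le e^{-h_B/3}.$$

Let $\Sigma_B$ be the covariance of $S_B$, and let $L_B=\log(I+\Sigma_B)$. By (8), $\operatorname{tr}L_B\ge2h_B/3$. Also
$$\Sigma_B=128\sum_{a\in B}\frac{h_a}{r_a^2}\,\mathbb E(\zeta_a-\zeta'_a)(\zeta_a-\zeta'_a)^{\mathsf T}.$$
We have $0\preceq L_B\preceq\Sigma_B$ and $L_B^2\preceq\Sigma_B$. Therefore $\operatorname{tr}L_B^2\le128h_B$, and for different kept blocks
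$$\operatorname{tr}(L_BL_{B'})\le\operatorname{tr}(\Sigma_B\Sigma_{B'})\le C\varepsilon^2h_Bh_{B'}.$$
The $d\times d$ matrix $L=\sum_BL_B$ now satisfies
$$\tfrac49h^2\le(\operatorname{tr}L)^2\le d\operatorname{tr}L^2\le128\,dh+C\varepsilon^2d\,h^2.$$
When $\varepsilon^2d$ is below a small enough constant, this gives $h\le Cd$. $\square$
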